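# What Non-Ancestors Can Identify in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly what can be learned about a linear causal model by measuring further variables that have no causal influence on it. A set of rational functions of its parameters is the identifiable set of some such enlargement if and only if it is a field, contains the original covariances, and is closed under changes of units. In particular, a total effect can be identifiable, in a model with no equality constraints, while none of the direct or partial effects that compose it is. Hence no decomposition of total effects along causal paths is complete. We also give a reduction that is complete, to one direct effect in a larger graph.

## 1. Introduction

A study usually records more than a treatment, an outcome and their causes. It may also record side effects, later measurements, and proxies for hidden factors. None of these variables influences the outcome, and an analyst has to decide whether they are of any use.

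In non-parametric causal models they are of no use for identification. The effect of $x$ on $y$ is identifiable exactly when it is identifiable in the subgraph of ancestors of $y$ (Shpitser & Pearl, 2006; Huang & Valtorta, 2006).

Linear structural causal models (SCMs) behave differently. Here $X=\Lambda^TX+\epsilon$, the errors have covariance $\Omega$, and we observe

$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$

A variable that is only confounded with $x$ can serve as an instrument without being an ancestor of $y$. Instrumental sets (Brito & Pearl, 2002), the half-trek criterion (Foygel et al., 2012), determinantal instruments (Weihs et al., 2018) and cutsets (Kumor et al., 2019; 2020) can all use such variables. What they extract is a direct or partial effect.

Decomposition methods rely on this pattern. Drton & Weihs (2016) pass to ancestral subgraphs in order to split the model into components. Kumor, Cinelli & Bareinboim (2020) show that choosing which non-ancestors to marginalize for this purpose is NP-hard. They also give an algorithm, TED, which inspects the ancestors of $y$ and lists direct effects that suffice to identify a total effect on $y$. The remaining variables enter only when those direct effects are solved for. Their work leaves open whether a reduction of this kind can be complete and, more broadly, what else the non-ancestors might reveal.

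Later work gives complete methods for tree-shaped models (Gupta & Bläser, 2024; van der Zander, 2026), a polynomial-space algorithm for all acyclic graphs (Dörfler et al., 2024), and a search for formulas of bounded degree (Hollering et al., 2026). These methods analyze one graph at a time. The closest construction to ours is that of Dörfler et al., who encode polynomial equations in missing bidirected edges by choosing special numerical values for $\Sigma$. For generic identification no value can be chosen, so the graph alone has to carry the encoding.

We answer the question for every graph:

- **Classification.** We characterize the sets of quantities that non-ancestors can make identifiable. Apart from closure under arithmetic, the only restriction on what they add is independence from units of measurement (Theorem 3.5).
- **Exact disclosure.** Given any dimensionally consistent quantities, we construct non-ancestors whose measurement is equivalent to being told those quantities. If the quantities are algebraically independent over the original covariances, no equality constraint is added (Theorem 3.4).
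- **Total effects.** We characterize the valid decomposition rules, show that decomposition into direct or partial effects cannot be complete, and give a complete polynomial-time reduction to one direct effect in a larger graph (Theorems 4.1–4.3).

The proof borrows several tools: masking of matrix products (Kilian, 1988), masking of determinants (Ishai & Kushilevitz, 2002), determinantal representations (Valiant, 1979), and linear register programs in the style of Ben-Or & Cleve (1992). The new step is to make a causal graph with generic parameters carry out these operations.

## 2. Preliminaries

Let $G$ be an acyclic mixed graph on a nonempty node set $V$. Its parameters are $\lambda_{uv}$ for each edge $u\to v$, and $\omega_{uv}=\omega_{vu}$ for each edge $u\leftrightarrow v$ and for $u=v$. We write $Pa(v)$ for the parents of $v$ and $Sib(v)$ for its siblings, the nodes joined to it by bidirected edges.

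For $a\ne b$, the *total effect* $\delta_{ab}$ is the sum, over directed paths from $a$ to $b$, of the products of edge coefficients. The *partial effect* $\delta_{ab.C}$ keeps only the paths whose interior avoids $C$. Direct and total effects are special cases of partial effects.

### 2.1. Identifiable quantities

We treat the parameters as indeterminates and put

$$F_G=\mathbb Q(\Lambda,\Omega),\qquad K_G=\mathbb Q(\Sigma)\subseteq F_G .$$

A *quantity* is an element of $F_G$. It is **identifiable** if it lies in $K_G$, that is, if a rational formula in the covariances computes it. It is **finitely identifiable** if it is algebraic over $K_G$. A quantity that is not finitely identifiable generically takes a continuum of values on observationally equivalent models.

To measure the size of a polynomial we use *branching programs*. Such a program is a DAG with a source and a sink, whose edges are labelled by parameters or by $\pm1$. It computes the sum of the products along source-to-sink paths. Every integer polynomial has a branching program, and for a partial effect a subgraph of $G$ is one.

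### 2.2. Changes of units

Replacing each $X_v$ by $d_vX_v$, with $d_v\in\mathbb Q\setminus\{0\}$, acts by

$$\lambda_{uv}\mapsto \frac{d_v}{d_u}\lambda_{uv},\qquad \omega_{uv}\mapsto d_ud_v\,\omega_{uv},\qquad \sigma_{uv}\mapsto d_ud_v\,\sigma_{uv}.$$

A polynomial is *homogeneous of weight* $\mu\in\mathbb Z^V$ if this multiplies it by $d^\mu=\prod_v d_v^{\mu_v}$. A **homogeneous quantity** is a ratio of two nonzero homogeneous polynomials. These are the quantities that have physical units. Every nonzero partial effect $\delta_{ab.C}$ is one, since it is multiplied by $d_b/d_a$.

### 2.3. Extensions

An **extension** of $G$ is an acyclic mixed graph $H$ that contains $G$ as an induced subgraph and has no directed edge from a new node into $V$. Then $F_G\subseteq F_H$, and $\Sigma_G$ is a submatrix of $\Sigma_H$. We call the other entries of $\Sigma_H$ on or above the diagonal the *new covariances*. Our object of study is

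$$\mathrm{Id}(G,H)=K_H\cap F_G ,$$

the set of quantities of $G$ that are identifiable in $H$.

**Definition 2.1.** *An extension $H$ **discloses** $f_1,\dots,f_k\in F_G$ if there is a tuple $\mathbf s$ in $F_H$, algebraically independent over $F_G$, such that*

1. $K_H=K_G(f_1,\dots,f_k,\mathbf s)$;
2. $F_H=F_G(\mathbf s)$;
3. *the number of new covariances is $k+|\mathbf s|$.*

Thus the added parameters can be traded for free coordinates $\mathbf s$. Observing $H$ then amounts to observing $\Sigma_G$, the $f_j$, and those coordinates.

**Lemma 2.1.** *Let $H$ disclose $f_1,\dots,f_k$, and put $L=K_G(f_1,\dots,f_k)$.*

*(a) $\mathrm{Id}(G,H)=L$. A quantity of $G$ is finitely identifiable in $H$ if and only if it is algebraic over $L$. This part does not need conditions 2 and 3.*

*(b) If the $f_j$ are algebraically independent over $K_G$, so are the new covariances. That is, $H$ adds no equality constraints to those of $G$.*

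All proofs are in the appendix.

## 3. Identification with Non-Ancestors

We first describe what a layer of childless variables reveals. We then chain such variables so that they reveal the result of a linear computation and hide its intermediate steps. Finally, we show that these computations suffice to disclose any homogeneous quantity.

### 3.1. Probes

Start from the bow $x\to y$, $x\leftrightarrow y$, and add four common children $a_1,a_2,b_1,b_2$ of $x$ and $y$. Add the edges $a_i\leftrightarrow x$ and $b_i\leftrightarrow y$ for $i=1,2$, together with $a_1\leftrightarrow b_2$ and $a_2\leftrightarrow b_1$.

Let $\gamma$ denote partial covariance given $x,y$. Each of the four missing bidirected edges between new nodes exposes an entry of $\Omega^{-1}$, multiplied by two unknown factors. For example, $\gamma_{a_1b_1}=-\omega_{xa_1}\omega_{yb_1}(\Omega^{-1})_{xy}$. Any three of these numbers say nothing about the bow. With all four, the factors cancel:

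$$\frac{\gamma_{a_1b_1}\gamma_{a_2b_2}}{\gamma_{a_1a_2}\gamma_{b_1b_2}}=\frac{\omega_{xy}^2}{\omega_{xx}\omega_{yy}} .$$

The new variables identify the strength of the confounding and leave its sign undetermined.

In general, a *layer of probes* is a set of new childless nodes. For a probe $a$, a node $v\in V$, and a vector $c$ indexed by $V$, define

$$t_a=\Omega^{-1}(\omega_{va})_{v\in V},\qquad \xi_v(c)=[(I-\Lambda)c]_v=c_v-\sum_{w}\lambda_{vw}c_w .$$

Here $\Lambda$ and $\Omega$ belong to $G$. The **readings** of the layer are

- $\xi_v(t_a)$, for each missing edge $v\to a$;
- $t_a^T\Omega t_b$, for each missing edge $a\leftrightarrow b$ between distinct probes.

**Theorem 3.1.** *Let $H$ be $G$ with a layer of probes. There is a tuple $\mathbf b$, algebraically independent over $F_G(t)$, with*

$$F_H=F_G(t,\mathbf b),\qquad K_H=K_G(\text{readings},\mathbf b).$$

*The number of new covariances is $|\mathbf b|$ plus the number of readings.*

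The vectors $t_a$ depend only on the siblings of the probes in $V$. Once these siblings are fixed, we can obtain any set of readings by omitting the corresponding edges.

### 3.2. Chains of probes

In the example, unknown scalars cancelled around a cycle. Groups of probes give unknown matrices, which can be made to cancel along a chain.

View the entries of a vector $c$ as registers. For $w\in\{a\}\cup Sib(a)$, the **instruction** $(a,w)$ overwrites register $w$ so as to make $(\Omega c)_a=0$:

$$\pi_{a,w}(c)=c-\frac{(\Omega c)_a}{\omega_{aw}}\,e_w .$$

Here $e_w$ is a standard basis vector.

**Definition 3.1.** *Fix a childless node $o\in V$. A **program** is a nonempty sequence of instructions $\pi_1,\dots,\pi_m$ together with a node $v$. Its **output** is*

$$g=\xi_v\big(\pi_m\cdots\pi_1\,\Omega^{-1}e_o\big).$$

**Theorem 3.2.** *Let $|V|\ge2$. Any finite list of nonzero program outputs is disclosed by some layer of probes. A program of length $m$ uses $1+2m(|V|-1)$ probes.*

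The probes express each instruction in unknown bases. Up to changes of basis, a sequence of linear maps has no invariants other than ranks. Fixing the scale at both ends therefore leaves exactly one number, the output.

### 3.3. Arithmetic with error covariances

In an arbitrary graph the instructions have unrelated generic coefficients. To compute with them, we first attach a workspace.

**Definition 3.2.** *Fix $v_0\in V$. The **workspace graph** $G^+$ is obtained by adding the following nodes in order.*

| New node | Siblings among earlier nodes |
|---|---|
| the *bus* $z$ | all of $V$ |
| the *origin* $o$ | all of $V$, and $z$ |
| any number of *pad nodes* $p$ | $o,\ z,\ v_0$ |
| five *links* $l$ | $o,\ z$ |
| two *leaves* $l^1,l^2$ for each link $l$ | $o,\ l$ |

*The parents of a new node are all earlier nodes that are not its siblings. Each pad node also has $z$ as a parent.*

Thus $z$ and $o$ have no parents, and $o$ has no children. For siblings $a,b$ of $z$ and edges $v\to w$ of $G$, put

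$$h_a=\frac{\omega_{zz}}{\omega_{za}},\qquad \bar\omega_{ab}=\frac{h_ah_b}{\omega_{zz}}\,\omega_{ab},\qquad \bar\lambda_{vw}=\frac{h_w}{h_v}\,\lambda_{vw}.$$

These are the parameters in a hidden system of units. The numbers $r_p=\bar\omega_{pv_0}$ are the **pads**.

Call a quantity **accessible** if it has one of the forms

$$\alpha,\qquad h_v\alpha,\qquad h_v(\alpha+\beta\bar\lambda_{vw}),$$

where $v,w\in V$, and $\alpha,\beta$ are integer polynomials in the pads and the $\bar\omega_{ab}$ with $a,b\in V$.

**Theorem 3.3.** *Let $\sigma^+$ be the new covariances of $G^+$, and let $\mathbf r$ be its pads.*

*(a) The tuple $(\sigma^+,\mathbf r)$ is algebraically independent over $F_G$ and generates $F_{G^+}$ over $F_G$. Moreover, $h_v\in F_G(\sigma^+)$ for all $v\in V$.*

*(b) For every accessible $q$, some program on $G^+$ has output $q_0+\tau q$, where $q_0\in K_{G^+}$ and $\tau=-1/\sigma_{oz}$. Its length is linear in the length of $\alpha,\beta$ written as sums of signed monomials.*

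### 3.4. Assembling the pieces: the DISCLOSE construction

An accessible quantity involves at most one direct effect, whereas a target may involve all of them. We close this gap by writing the target as a ratio of determinants, with at most one direct effect in each column.

If $M$ is such a matrix and $N$ is a matrix built from pads, then every entry of $NM$ is accessible. The product $NM$ is a generic matrix and says nothing about $M$. Together with $\det N$, it gives exactly $\det M$.

**Algorithm 1** – DISCLOSE: given $G$ and homogeneous $f_1,\dots,f_k$, returns an extension.

```
for each f_j:
    write f_j as det M / det M', up to an identifiable factor
    reserve pads for two matrices N, N' and a scalar ρ
    list the entries of NM and N'M', and ρ det N, ρ det N'
G+ ← G with a workspace holding all reserved pads
write a program on G+ for each listed quantity     (Theorem 3.3)
H  ← G+ with probes disclosing their outputs       (Theorem 3.2)
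return H
```

**Theorem 3.4.** *For every graph $G$ and all homogeneous quantities $f_1,\dots,f_k$, some extension of $G$ discloses $f_1,\dots,f_k$.*

*If their homogeneous numerators and denominators are given by branching programs, this extension has polynomial size. An extension $H'$ with $\mathrm{Id}(G,H')=K_G(f_1,\dots,f_k)$, possibly with further equality constraints, can be built in deterministic polynomial time.*

This gives the classification.

**Theorem 3.5.** *A set $L\subseteq F_G$ equals $\mathrm{Id}(G,H)$ for some extension $H$ if and only if $L$ is a subfield of $F_G$ that contains $K_G$ and is closed under changes of units.*

## 4. Decomposition of Total Effects

Let $G$ now be the subgraph of ancestors of $y$, so that the full causal graph is an extension of $G$. From $G$ alone, TED derives a rule of the form "if these direct effects are identifiable, so is $\delta_{xy}$". Theorem 3.4 determines all valid rules of this form, in either direction.

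**Theorem 4.1.** *Let $f_1,\dots,f_k$ be homogeneous and let $g\in F_G$. Then $g$ is identifiable in every extension in which all the $f_j$ are identifiable if and only if $g\in K_G(f_1,\dots,f_k)$.*

*In particular, for $\delta_{xy}\neq0$, identifiability of all the $f_j$ is equivalent to that of $\delta_{xy}$ in every extension if and only if $K_G(f_1,\dots,f_k)=K_G(\delta_{xy})$.*

Consider the chain $x\to m_1\to\dots\to m_n\to y$ with every pair of nodes confounded. One might expect that identifying the product of its coefficients requires identifying the pieces of some subdivision of the chain. This is false, and it is false for every DAG.

**Theorem 4.2.** *Let $G$ be any DAG with all bidirected edges added.*

*(a) Suppose $\delta_{xy}\ne0$. Then $G$ has an extension with no equality constraints in which $\delta_{xy}$ is identifiable, while every finitely identifiable partial effect between nodes of $G$ equals $0$ or $\delta_{xy}$ as a polynomial.*

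*(b) Suppose the DAG is complete. For every subset of its nonzero total effects, there is an extension with no equality constraints in which that subset is identifiable and none of the others is finitely identifiable.*

In (a), the graph $G$ and its extension have the same ancestors of $y$. They agree on the identifiability of every other direct, partial and total effect among those ancestors, and they disagree on $\delta_{xy}$. So no decomposition into such effects can be complete, even with a perfect solver for the pieces.

A complete reduction to direct effects does exist if the graph may be enlarged.

**Theorem 4.3.** *Given $G$ and a nonzero total or partial effect $\delta$, one can construct in polynomial time a graph $H$ with an edge $a\to b$ such that $\delta$ is identifiable in $G$ if and only if $\lambda_{ab}$ is identifiable in $H$.*

## 5. Conclusion

We classified the information that non-ancestors can supply in a linear SCM. They can reveal any dimensionally consistent quantity, and reveal nothing beyond its algebraic consequences. This rules out a complete path decomposition of total effects, and it yields a complete reduction to a direct effect in a larger graph.

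The extensions we build are large and densely confounded. It remains open which fields arise when the added variables are few or have few parents.

## A. Appendix

Section A.1 treats probes, A.2 the workspace, A.3 the two main theorems, and A.4 total effects. For elements of a field, "independent" means algebraically independent.

### A.1. Probes and Chains

**Proof of Lemma 2.1.** (a) Clearly $L\subseteq K_H\cap F_G$. Conversely, suppose $g\in F_G$ satisfies $g\,q(\mathbf s)=p(\mathbf s)$ for polynomials $p$ and $q\ne0$ over $L$. Since $\mathbf s$ is independent over $F_G$, we may compare the coefficients of a monomial occurring in $q$. This gives $g\in L$. In the same way, a nonzero polynomial equation for $g$ over $L[\mathbf s]$ gives one over $L$.

(b) The transcendence degree of $K_H$ over $K_G$ is $k+|\mathbf s|$. The new covariances generate this extension, and there are $k+|\mathbf s|$ of them. ∎

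**Proof of Theorem 3.1.** The regression of $\epsilon_a$ on $\epsilon_V$ is $t_a^T\epsilon_V$, and $\epsilon_V=(I-\Lambda)^TX_V$. Hence the coefficients and residual covariances in the regression of the probes on $X_V$ are

$$\beta_{va}=\lambda_{va}+\xi_v(t_a),\qquad \gamma_{ab}=\omega_{ab}-t_a^T\Omega t_b .$$

Over $K_G$, these numbers and the new covariances are rational functions of each other, and there are equally many of each.

If the edge in question is missing, the number is a reading, up to sign. Let $\mathbf b$ collect the other numbers, including every $\gamma_{aa}$. The field $F_G(t)$ is generated over $F_G$ by the parameters $\omega_{va}$ with $v\in V$. Every other new parameter occurs in exactly one entry of $\mathbf b$, shifted by an element of $F_G(t)$. So $\mathbf b$ is independent over $F_G(t)$ and generates $F_H$ over it. ∎

For Theorem 3.2 we use the following classical result.

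**Fact A.1** (Gabriel, 1972; Abeasis & Del Fra, 1980). *Consider two sequences of linear maps $E_0\to E_1\to\dots\to E_k$ between spaces of the same finite dimensions, over an algebraically closed field. They differ by changes of bases if and only if, for all $j<i$, their composites $E_j\to E_i$ have equal rank.*

We also use generic points. A tuple is a *generic point over $F$* of an irreducible variety if the polynomials over $F$ that vanish on it are exactly those that vanish on the variety. A dominant map sends a generic point to a generic point. That point is in turn generic in its fiber, over the field generated by its image.

**Proof of Theorem 3.2.** Write $F=F_G$ and $n=|V|$. We first treat one program, with instructions $\pi_i=\pi_{a_i,w_i}$, final node $v$, and output $g\ne0$.

*Step 1: the probes.* Add the following groups.

- $A_0$ is one probe whose only sibling in $V$ is $o$.
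- For $1\le i\le m$, $A_i$ consists of $n-1$ probes whose siblings in $V$ are $V\setminus\{a_i\}$.
- For $1\le i\le m$, $B_i$ consists of $n-1$ probes whose siblings in $V$ are $V\setminus\{w_i\}$.

Use the same letters for the matrices whose columns are the vectors $t$ of each group. Then $A_0=\kappa\,\Omega^{-1}e_o$ for a new parameter $\kappa$. Put

$$E_0=\mathrm{span}(\Omega^{-1}e_o),\qquad E_i=\{c:(\Omega c)_{a_i}=0\}.$$

The matrices $A_i$ are independent generic bases of the spaces $E_i$, and $\pi_i$ maps into $E_i$. Set $E_{m+1}=F$, $A_{m+1}=1$ and $\pi_{m+1}=\xi_v$. Define matrices $R_i$ by

$$\pi_iA_{i-1}=A_iR_i\qquad(1\le i\le m+1).\tag{1}$$

Then

$$R_{m+1}\cdots R_1=\kappa g.\tag{2}$$

The entries of the following matrices are available as readings:

$$S_i=B_i^T\Omega A_i,\qquad T_i=B_i^T\Omega A_{i-1}\quad(1\le i\le m),\qquad T_{m+1}=\xi_v(A_m).$$

Put $S_{m+1}=1$. The kernel of $B_i^T\Omega$ is spanned by $e_{w_i}$. This vector is not in $E_i$, because $\omega_{a_iw_i}\ne0$. Hence $S_i$ is invertible. Also $B_i^T\Omega\pi_i=B_i^T\Omega$, so $T_i=S_iR_i$.

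Passing from the free parameters of $B_i$ to $S_i$ is an invertible linear substitution over $F(A)$. Therefore the entries of $S_1,\dots,S_m$ are independent over $F(A)$, and $F(t)=F(A,S)$.

*Step 2: the distribution of $(S,T)$ depends only on ranks.* For $0\le j<i\le m+1$, let $r_{ij}$ be the rank of $\pi_i\cdots\pi_{j+1}$ on $E_j$. Let $\mathcal O$ be the variety of all tuples $(S,T)$ of the given sizes, with $S_i$ invertible and $S_{m+1}=1$, for which the matrices $R_i=S_i^{-1}T_i$ satisfy

$$\operatorname{rank}(R_i\cdots R_{j+1})=r_{ij}\qquad\text{for all } j<i .$$

This variety is defined over $\mathbb Q$.

By Fact A.1, over the algebraic closure of $F$, every point of $\mathcal O$ arises from some choice of $S$ and of bases $A_0,\dots,A_{m+1}$. Multiplying all bases by one scalar leaves $R$ unchanged, so we may take $A_{m+1}=1$. Thus the map $(A,S)\mapsto(S,T)$ is onto $\mathcal O$. It follows that $\mathcal O$ is irreducible and that our tuple $(S,T)$ is a generic point of it over $F$.

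*Step 3: removing redundant readings.* We choose a subtuple $\mathbf s_1$ of the entries of $S$ and $T$ such that

$$\mathbf s_1\text{ is independent over }F,\qquad \mathbb Q(\mathbf s_1)=\mathbb Q(S,T).\tag{3}$$

List the matrices $S_1,\dots,S_m$ first, followed by the rows of $T_1,\dots,T_{m+1}$ in order.

Fix $i$. For $j<i$, let $I_j$ be the column space of $R_{i-1}\cdots R_{j+1}$, where the empty product is the identity. Then $I_0\subseteq\dots\subseteq I_{i-1}$, and these spaces depend only on matrices listed before $T_i$. The conditions on $T_i$ say that it has rank $r_{ij}$ on $I_j$.

Let $\mathcal O^\circ$ be the open subset of $\mathcal O$ on which, for all $j<i$, the first $r_{ij}$ rows of $T_i$ are linearly independent on $I_j$. It is nonempty. Indeed, for $i\le m$ we may multiply $S_i$ and $T_i$ on the left by a general invertible matrix, and $T_{m+1}$ has only one row.

On $\mathcal O^\circ$, the conditions on row $\ell$ of $T_i$ are as follows.

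- If $r_{ij}\ge\ell$, its restriction to $I_j$ lies outside the span of the earlier rows. This is an open condition.
- If $r_{ij}<\ell$, its restriction to $I_j$ lies in the span of the first $r_{ij}$ rows. This is a linear condition.

The linear condition with the largest $j$ implies the others, because the spaces are nested and the earlier rows satisfy their own conditions. It has the constant codimension $\dim I_j-r_{ij}$.

So $\mathcal O^\circ$ is built row by row, and each stage is a nonempty open subset of a vector bundle over the preceding stage. At the generic point, each row is therefore a generic vector, over $F(\text{earlier entries})$, of a linear space defined over $\mathbb Q(\text{earlier entries})$. Choose entries of that row that form coordinates on this space. Together with all entries of $S_1,\dots,S_m$, the chosen entries satisfy (3).

*Step 4: fixing the remaining freedom.* For given $R$, equations (1) and the requirement that the columns of $A_i$ lie in $E_i$ are affine-linear in $(A_0,\dots,A_m)$. The fiber of $A\mapsto R$ is thus a nonempty open subset of an affine space over $F(R)$, and our $A$ is a generic point of that space.

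Since $I-\Lambda$ is invertible, the numbers $\xi_w(t_a)$, for $w\in V$ and probes $a$ in $A_0,\dots,A_m$, span all linear functions of $A$. Choose a subtuple $\mathbf s_2$ of them that forms coordinates on the affine space. Then $\mathbf s_2$ is independent over $F(R)$, and $F(A)=F(R,\mathbf s_2)$.

We have $F(\mathbf s_1)=F(R,S)$, and $S$ is independent over $F(A)$. Hence $(\mathbf s_1,\mathbf s_2)$ is independent over $F$ and generates $F(t)$.

*Step 5: the last reading.* Since $o$ is childless, $(I-\Lambda)^Te_o=e_o$. Therefore

$$(I-\Lambda)\Omega^{-1}e_o=\Sigma^{-1}e_o .\tag{4}$$

By (2) and (4),

$$\xi_o(A_0)=\kappa\,(\Sigma^{-1})_{oo}=\frac{(\Sigma^{-1})_{oo}\,R_{m+1}\cdots R_1}{g}.$$

The numerator is a nonzero element of $K_G(\mathbf s_1)$. This reading lies in $F(R)$, so it was not chosen in Step 4.

Omit exactly the edges that correspond to $\mathbf s_1$, $\mathbf s_2$ and $\xi_o(A_0)$. Over $K_G$, the readings generate $K_G(g,\mathbf s_1,\mathbf s_2)$, and there are $|\mathbf s_1|+|\mathbf s_2|+1$ of them. By Theorem 3.1, Definition 2.1 holds with $\mathbf s=(\mathbf s_1,\mathbf s_2,\mathbf b)$.

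For several programs, use separate groups, and join probes of different programs by bidirected edges. Their tuples $(\mathbf s_1,\mathbf s_2)$ involve disjoint sets of new parameters, so their union is independent over $F$. Now apply Theorem 3.1 to the whole layer. ∎

**Remark A.1.** The choices in Steps 3 and 4 can be skipped. Take as readings all entries of $S_1,\dots,S_m$ and $T_1,\dots,T_{m+1}$, together with $\xi_o(A_0)$. This graph can be written down directly from the programs. By (3), its covariances generate $K_G(g,\mathbf s_1,\mathbf b)$. So condition 1 of Definition 2.1 still holds with an independent tuple.

### A.2. The Workspace

**Proof of Theorem 3.3(a).** Add the nodes one at a time, and apply Theorem 3.1 to each new node $a$ as a single probe. Let $J=(I-\Lambda)\Omega^{-1}$ be formed from the graph built so far, and let $Z$ be the set of earlier nodes that are not parents of $a$. The block $J_{ZZ}$ is invertible, since it equals the identity at $\Lambda=0$, $\Omega=I$.

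If $a$ is not a pad node, its earlier siblings are exactly $Z$. The readings form the vector $J_{ZZ}\,\omega_{Za}$, which determines $\omega_{Za}$ over the earlier parameters.

If $a$ is a pad node, then $Z=\{o,v_0\}$ and $\omega_{za}=h_{v_0}\omega_{v_0a}/r_a$. The readings form the vector

$$\Big(J_{ZZ}+\frac{h_{v_0}}{r_a}\,J_{Zz}\,e_{v_0}^T\Big)\,\omega_{Za}.$$

The determinant of this matrix is a polynomial in $1/r_a$ with constant term $\det J_{ZZ}\neq0$. Since $r_a$ is transcendental over the earlier parameters, the matrix is invertible. So the readings and $r_a$ determine $\omega_{Za}$ and $\omega_{za}$.

By Theorem 3.1 and induction, $F_{G^+}=F_G(\sigma^+,\mathbf r)$. Every pair of distinct nodes that involves a new node carries one edge, except that each pair $\{z,p\}$ carries two. Hence $|\sigma^+|+|\mathbf r|$ equals the number of new parameters, which proves independence.

Finally, $z$ is added first, so its parameters lie in $F_G(\sigma^+)$. ∎

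**Proof of Theorem 3.3(b).** All matrices now refer to $G^+$. Let $c^0=\Omega^{-1}e_o$, and write the state as $c^0+u$.

The first instruction is $(o,z)$. It gives $u=\tau e_z$, because $\omega_{oz}=\sigma_{oz}$. Every later instruction $(a,w)$ will have $a\ne o$, so it fixes $c^0$ and acts on $u$ alone. From now on, "register" means an entry of $u$. We never write to the origin, the links or the pad nodes, so their registers stay zero.

A link $l$ with its two leaves forms a *cell*, whose content is

$$m_l=-\frac{\omega_{ll^1}u_{l^1}+\omega_{ll^2}u_{l^2}}{\omega_{lz}} .$$

Between operations, at least one leaf of each cell has register zero. The following three operations work whatever the registers of $V$ hold, since no link or leaf has a sibling in $V$.

- **Load**, $u_z\leftarrow m_l$. Use $(l,z)$.
- **Clear**, $m_l\leftarrow0$. Use $(l^1,l^1)$ and $(l^2,l^2)$, which set both leaves to zero.
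- **Subtract**, $m_l\leftarrow u_z-m_l$. Say $u_{l^2}=0$. The instruction $(l,l^2)$ gives $\omega_{ll^2}u_{l^2}=-\omega_{lz}(u_z-m_l)$. Then $(l^1,l^1)$ sets $u_{l^1}=0$.

We use one cell to hold $0$, one to hold $\tau$, one as scratch space, and two as accumulators. One Subtract stores the initial $\tau$. Loading $0$ and subtracting negates a cell.

The fourth operation assumes that the registers of $V$ are zero, and leaves them zero.

- **Multiply**, $u_z\leftarrow\bar\omega_{ab}u_z$, where $b\in V$, and $a$ is in $V$ or is a pad node.
  1. The instruction $(z,b)$ gives $u_b=-h_bu_z$.
  2. The instruction $(a,z)$ replaces $u_z$ by $-\omega_{ab}u_b/\omega_{az}$. This is $\bar\omega_{ab}$ times its old value.
  3. Store the bus in the scratch cell, by Clear and Subtract. Load $0$ and apply $(z,b)$, which resets $u_b$ to zero. Load the scratch cell.

Loading $\tau$ and multiplying repeatedly puts $\tau$ times any monomial on the bus. Subtraction and negation add it to an accumulator with either sign. We can therefore bring the accumulators to $\tau$ times any two integer polynomials, within the stated length.

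For $q=h_v(\alpha+\beta\bar\lambda_{vw})$, prepare $-\tau\alpha$ and $\tau(\beta-\alpha)$. Load the first and apply $(z,v)$, which gives $u_v=\tau\alpha h_v$. Load the second and apply $(z,w)$, which gives

$$u_w=-h_w\big(u_z+u_v/h_v\big)=-\tau\beta h_w .$$

Clear all cells. Now $w$ is the only child of $v$ whose register can be nonzero. By (4), the output at $v$ is

$$\xi_v(c^0+u)=(\Sigma^{-1})_{vo}+u_v-\lambda_{vw}u_w=(\Sigma^{-1})_{vo}+\tau q .$$

For $q=h_v\alpha$, omit the step that writes to $w$. For $q=\alpha$, load $\tau\alpha$, clear all cells, and take the output at $z$, which is $(\Sigma^{-1})_{zo}+\tau\alpha$. ∎

### A.3. Disclosure and Classification

**Proof of Theorem 3.4.** Let $f=p/q$ be one of the targets, where $p$ and $q$ are homogeneous integer polynomials. Let $\mu$ be the weight of $f$.

*Step 1: a ratio of determinants.* The sum $|\mu|=\sum_v\mu_v$ is even, since each $\lambda$ contributes $0$ and each $\omega$ contributes $2$. Passing to barred parameters is formally the change of units $d_v=h_v/\sqrt{\omega_{zz}}$, and $\omega_{zz}=\sigma_{zz}$. Hence

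$$f(\bar\lambda,\bar\omega)=f\cdot\sigma_{zz}^{-|\mu|/2}\prod_vh_v^{\mu_v}.\tag{5}$$

For the same reason, $p(\bar\lambda,\bar\omega)$ and $q(\bar\lambda,\bar\omega)$ are nonzero.

Take a branching program for $p$. Subdivide every edge, keeping its label on the first half and labelling the second half $1$. Let $W$ be the weighted adjacency matrix, with barred parameters as labels.

The source-to-sink entry of $(I-W)^{-1}$ is $p(\bar\lambda,\bar\omega)$, and $\det(I-W)=1$. By Cramer's rule, deleting the sink's row and the source's column from $I-W$ leaves a matrix with determinant $\pm p(\bar\lambda,\bar\omega)$. Each of its columns contains at most one parameter.

Multiply each column that contains some $\bar\lambda_{vw}$ by $h_v$, and call the result $M$. Build $M'$ from $q$ in the same way. By (5), we can append $1\times1$ diagonal blocks $h_v$ to $M$ or $M'$ until all powers of the $h_v$ cancel:

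$$\frac{\det M}{\det M'}=\pm f\,\sigma_{zz}^{-|\mu|/2}.\tag{6}$$

Both matrices are invertible. By Theorem 3.3(a), their entries lie in $F_1=F_G(\sigma^+)$.

*Step 2: masking.* Let $N$ be the product of a lower unitriangular matrix and an upper triangular matrix, both of the size of $M$, whose free entries are fresh pads. By uniqueness of the LU factorization, the entries of $N$ generate the same field as these pads. Also, $\det N$ is a monomial in the pads.

Define $N'$ likewise for $M'$, take one more pad $\rho$, and put

$$Y=NM,\qquad Y'=N'M',\qquad \eta=\rho\det N,\qquad \eta'=\rho\det N'.$$

Each entry of $Y$ or $Y'$ involves a single column of $M$ or $M'$, so it is accessible. The quantities $\eta$ and $\eta'$ are accessible as well.

Over $F_1$, the tuple $(Y,Y',\eta)$ and the pads used for $f$ are rational functions of each other, and there are equally many of each. By (6),

$$\frac{\eta'\det Y}{\eta\det Y'}=\pm f\,\sigma_{zz}^{-|\mu|/2}.\tag{7}$$

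Do this for every $f_j$, with separate pads. Let $\mathbf y$ collect all the tuples $(Y,Y',\eta)$. Theorem 3.3(a) and (7) show that $(\sigma^+,\mathbf y)$ is independent over $F_G$, and that

$$F_{G^+}=F_G(\sigma^+,\mathbf y),\qquad K_{G^+}(\mathbf y,\eta_1',\dots,\eta_k')=K_G(f_1,\dots,f_k,\sigma^+,\mathbf y).\tag{8}$$

*Step 3: adding the probes.* For each entry $\zeta$ of $(\mathbf y,\eta'_1,\dots,\eta'_k)$, Theorem 3.3(b) gives a program with output $\zeta_0+\tau\zeta$, where $\zeta_0,\tau\in K_{G^+}$ and $\tau\neq0$. This output is nonzero, since $\zeta$ is transcendental over $F_1\supseteq K_{G^+}$.

Apply Theorem 3.2 to $G^+$ and these $|\mathbf y|+k$ outputs. It gives an extension $H$ and a tuple $\mathbf s'$. Put $\mathbf s=(\sigma^+,\mathbf y,\mathbf s')$. This tuple is independent over $F_G$, and (8) gives conditions 1 and 2 of Definition 2.1. The number of covariances that are new relative to $G$ is

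$$|\sigma^+|+(|\mathbf y|+k)+|\mathbf s'|=|\mathbf s|+k,$$

which is condition 3.

*Step 4: size.* Each $|\mu_v|$ is at most twice the total size of the branching programs, so $M$ and $M'$ have polynomial size. The polynomials $\alpha,\beta$ for an entry of $Y$ or $Y'$ are sums of polynomially many signed monomials of degree at most three. Each of $\eta,\eta'$ is one monomial of polynomial degree. Hence the workspace, the programs and the layer of probes all have polynomial size.

To construct $H'$, use Remark A.1 in Step 3. Every step is then explicit and takes polynomial time. Condition 1 still holds with an independent tuple, so Lemma 2.1(a) applies. ∎

The next lemma is a standard fact about torus actions. We include a proof for completeness.

**Lemma A.2.** *A subfield $L\subseteq F_G$ that is closed under changes of units is generated by finitely many homogeneous quantities.*

*Proof.* Every subfield of $F_G$ is finitely generated. So it suffices to express each nonzero $f\in L$ in terms of homogeneous elements of $L$.

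Write $f=p/q$ in lowest terms, and split $p=\sum_\mu p_\mu$ and $q=\sum_\nu q_\nu$ into nonzero homogeneous parts. Let $f^d\in L$ be the image of $f$ under the change of units $d$. Consider the linear equations

$$\sum_\mu d^\mu a_\mu=f^d\sum_\nu d^\nu b_\nu,\qquad d\in(\mathbb Q\setminus\{0\})^V,$$

with one unknown for each homogeneous part. Their coefficients lie in $L$, and $(p_\mu,q_\nu)$ is a nonzero solution over $F_G$. Hence there is a nonzero solution $(a_\mu,b_\nu)$ over $L$.

Now regard $d$ as a tuple of indeterminates. Put $a(d)=\sum d^\mu a_\mu$ and $b(d)=\sum d^\nu b_\nu$. Then $a(d)\,q^d=b(d)\,p^d$ in $F_G[d^{\pm1}]$.

The change of units is an automorphism of $\mathbb Q[\Lambda,\Omega,d^{\pm1}]$. So $p^d$ and $q^d$ are coprime in that ring, and they remain coprime in its localization $F_G[d^{\pm1}]$. It follows that $a=c\,p^d$ and $b=c\,q^d$ for a nonzero Laurent polynomial $c$.

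Every exponent of $b$ occurs in $q^d$. Comparing highest and lowest degrees in each $d_v$ shows that $c\in F_G$. Fix a weight $\nu_0$ of $q$. Then all the ratios

$$p_\mu/q_{\nu_0}=a_\mu/b_{\nu_0},\qquad q_\nu/q_{\nu_0}=b_\nu/b_{\nu_0}$$

lie in $L$. They are homogeneous, and $f$ is a rational function of them. ∎

**Proof of Theorem 3.5.** The set $K_H\cap F_G$ is a field containing $K_G$. A change of units of $G$ extends to $H$ by taking $d_a=1$ at the new nodes. It preserves both $K_H$ and $F_G$, so it preserves their intersection.

Conversely, let $L$ be a subfield with the stated properties. Lemma A.2 gives finitely many homogeneous generators of $L$. Theorem 3.4 gives an extension $H$ that discloses them, and $\mathrm{Id}(G,H)=L$ by Lemma 2.1(a). ∎

### A.4. Total Effects

**Proof of Theorem 4.1.** If $g\in K_G(f_1,\dots,f_k)$, then every $K_H$ that contains the $f_j$ contains $g$. Otherwise, an extension that discloses $f_1,\dots,f_k$ identifies all of them and does not identify $g$. The second claim follows by applying the first in both directions. ∎

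**Proof of Theorem 4.2.** Since all bidirected edges are present, $(\Lambda,\Omega)\mapsto(\Lambda,\Sigma)$ is an invertible change of parameters. So the entries of $\Sigma$ and the edge coefficients are jointly independent over $\mathbb Q$.

(a) Let $H$ disclose $\delta=\delta_{xy}$, which is transcendental over $K_G$. By Lemma 2.1(b), all covariances of $H$ are independent over $\mathbb Q$. Thus $H$ has no equality constraints.

Let $\delta'\ne0$ be a partial effect of $G$ that is finitely identifiable in $H$. By Lemma 2.1(a), it is algebraic over $K_G(\delta)$. Since $\Sigma$ is independent over $\mathbb Q(\Lambda)$, it is algebraic over $\mathbb Q(\delta)$.

The polynomial $\delta$ has degree one in some edge coefficient. We can use $\delta$ in place of that coefficient as a generator of $\mathbb Q(\Lambda)$. Hence $\mathbb Q(\Lambda)$ is purely transcendental over $\mathbb Q(\delta)$, which forces $\delta'\in\mathbb Q(\delta)$. As $\delta'$ is nonconstant, the same argument gives $\delta\in\mathbb Q(\delta')$.

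So $\delta'$ is a fractional linear function of $\delta$. Both are polynomials, so this function is affine. Neither has a constant term, and all their nonzero coefficients equal $1$. Therefore $\delta'=\delta$.

(b) In a complete DAG, $\Lambda\mapsto(I-\Lambda)^{-1}-I$ is an invertible polynomial change of coordinates. The nonzero total effects are therefore independent over $K_G$. Disclose the chosen subset and apply Lemma 2.1. ∎

**Proof of Theorem 4.3.** Let $G'$ be the disjoint union of $G$ and a bow $a\to b$, $a\leftrightarrow b$. The quantity $f=\lambda_{ab}\delta$ is homogeneous and has a branching program of linear size. By Theorem 3.4, we can build in polynomial time an extension $H$ of $G'$ with

$$\mathrm{Id}(G',H)=K_G(\sigma_{aa},\sigma_{ab},\sigma_{bb},f).$$

This field contains $\lambda_{ab}=f/\delta$ if and only if it contains $\delta$. Its four displayed generators are independent over $F_G$. By the coefficient comparison in the proof of Lemma 2.1(a), it contains $\delta$ if and only if $\delta\in K_G$. ∎
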